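# On the number of imperfect scales in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix the relative edge weights of a Gaussian graphical model on $d$ nodes and vary their common scale, so that the precision matrix moves along a ray $I+\varepsilon\Delta$. Amini, Aragam and Zhou proved that on almost every ray only finitely many scales give an imperfect distribution. We determine how large this finite number can be. With $N_d=\binom d3 2^{d-3}$, counting degrees gives the bound $3N_d$. We show that the maximum over all graphs and rays is at most $\frac32N_d$, and is asymptotic to this value. Within a sufficiently small neighborhood of the identity, depending on $d$, the maximum is exactly $N_d$. Sparsity helps little. Planar graphs of treewidth two already reach the order $d^32^d$, and the class of graphs of treewidth at most $\tau_d$ reaches the asymptotic maximum if and only if $\tau_d\to\infty$. All the lower bounds hold on sets of rays of positive measure.

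## 1 Introduction

An undirected graphical model uses separation in a graph to certify conditional independence in a distribution. The distribution is *perfect* for the graph if it has exactly the independences certified in this way. A Gaussian distribution fails to be perfect when the contributions of different paths to a conditional covariance cancel.

Lněnička and Matúš [LM07] obtained a perfect Gaussian distribution for every graph by moving a short distance from the identity matrix in one particular direction. Amini, Aragam and Zhou [AAZ19] let the direction vary. They write each precision matrix with unit diagonal as $I+\varepsilon\Delta$, where $\Delta$ holds a vector $\delta$ of edge weights. Their key result, Theorem 2 of that paper, says that the set $B_\delta$ of imperfect scales $\varepsilon$ is finite for almost every $\delta$. Perfectness of almost all models then follows by integration.

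We ask how far the word "finite" in this theorem can be improved. The imperfect scales are roots of exponentially many polynomials. A root counts, however, only if it is real and lies in the positive definite range, and all the polynomials depend on the same $O(d^2)$ parameters. One could therefore hope for a bound far below the sum of the degrees, at least for sparse graphs or after discarding a further null set of directions.

We show that the degree count can be halved, and that asymptotically it cannot be reduced further. Very close to the identity, the right fraction is exactly one third. The upper bounds come from two constraints that tie together the different entries of a resolvent. The main lower bound comes from a chordal graph on which most principal submatrices are nearly extremal at the same time.

Sections 1.1 and 1.2 cover earlier work and notation, and Section 2 states the results. Section 3 describes the main construction. The theorems are proved in Section 4, using two lemmas whose proofs are given in Section 5.

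### 1.1 Related work

Generic perfectness is known for directed acyclic graphs [Mee95] and for chain graphs [LPM01, Peñ11]. On forests, every regular Gaussian model with nonzero edge weights is perfect [BGM00]. Quantitative work has mostly concerned the volume of nearly unfaithful directed models [URBY13, LUSB14]. The consequences of one additional independence are studied in [DHHM24], and infinitesimal perturbations of the identity are used to realize independence structures in [Boe20]. The closest result to ours is the finiteness theorem of [AAZ19]. We know of no earlier upper bound on $|B_\delta|$ beyond the degree count implicit in its proof, and of no lower bound growing with $d$.

Several of our tools are classical. Lemma 3 starts from a rule of signs of Descartes type [PS76, Part V], and Lemma 4 uses the Hankel matrices of linear realization theory. The blocks in Lemma 2 are kernel matrices in a flat limit, whose graded spectra are studied in [BU21]. Adding features at successively smaller scales is also how Mairal and Yu [MY12] build worst-case Lasso paths. The example near the identity reduces to a parametric shortest path problem of the type considered in [KO81].

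### 1.2 Gaussian graphical models

Let $G$ be a graph on $[d]=\{1,\dots,d\}$ with at least one edge. We identify $G$ with its edge set, and write $G[S]$ for the subgraph induced on $S$. Principal submatrices and subvectors are written $A_S$ and $v_S$. The operator norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. For $A\succ0$, the law of $X\sim N(0,A^{-1})$ is *perfect* for $G$ if, for all disjoint $U,V,W\subset[d]$, we have $X_U\perp\!\!\!\perp X_V\mid X_W$ exactly when $W$ separates $U$ from $V$.

For $\delta\in\mathbb R^G$, let $\Delta$ be the symmetric matrix with entries $\delta_{ij}$ on the edges and zeros elsewhere, including the diagonal. We call $\delta$ a *direction* if none of its entries is zero.

**Definition 1.** The set of *imperfect scales* of a direction $\delta$ is
$$B_\delta=\{\varepsilon>0:\ I+\varepsilon\Delta\succ0,\ \ N(0,(I+\varepsilon\Delta)^{-1})\text{ is not perfect for }G\}.$$
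The direction is *good* if $B_\delta$ is finite.

Multiplying $\delta$ by a positive number does not change $|B_\delta|$, so we do not impose the normalization $\delta\in[-1,1]^G$ of [AAZ19].

A *test* $(ij,S)$ consists of a set $S\subset[d]$ and an unordered pair of distinct nodes $i,j\in S$. It is *connected* if $i$ and $j$ lie in the same component of $G[S]$. The covariance of $X_i$ and $X_j$ given $X_{[d]\setminus S}$ is
$$r_{ij,S}(\varepsilon)=\big[(I+\varepsilon\Delta_S)^{-1}\big]_{ij}.$$
It vanishes identically if the test is not connected. Both separation and Gaussian conditional independence of sets can be checked on pairs of nodes. Hence
$$B_\delta=\{\varepsilon>0:\ I+\varepsilon\Delta\succ0,\ \ r_{ij,S}(\varepsilon)=0\text{ for some connected test}\}.\tag{1}$$

If $i$ and $j$ are at distance $\ell$ in $G[S]$, the coefficient of $\varepsilon^\ell$ in $r_{ij,S}$ is $(-1)^\ell(\Delta_S^\ell)_{ij}$, a nonzero polynomial in $\delta$. This recovers the fact that almost every direction is good.

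The cofactor in the numerator of $r_{ij,S}$ has degree at most $|S|-1$ and vanishes at $0$. So every good direction satisfies
$$|B_\delta|\le\sum_{S}\binom{|S|}2(|S|-2)=3N_d,\qquad\text{where}\quad N_d:=\sum_S\binom{|S|}{3}=\binom d3\,2^{d-3}.\tag{2}$$

**Remark 1.** We work with all good directions, and not with the explicit set in display (11) of [AAZ19]. As printed, that set contains the weights $(1,1,1,-1)$ on a four-cycle, for which $\Delta^2=2I$ and every scale is imperfect. The path-sum conditions there should range over all tests. This does not affect the statement of their Theorem 2.

## 2 Main results

Let $\nu(d)$ be the maximum of $|B_\delta|$ over all graphs on $[d]$ and all good directions.

**Theorem 1.** *For every $d\ge3$,*
$$\Big(1-\frac{150}{\sqrt d}\Big)\,\frac32N_d\ \le\ \nu(d)\ \le\ \frac32N_d .$$
*In particular, $\nu(d)\sim d^3\,2^{d-5}$.*

Let $\nu(d,\tau)$ be the same maximum over graphs of treewidth at most $\tau$. Graphs of treewidth one are forests, so $\nu(d,1)=0$ by [BGM00]. The next value of $\tau$ already gives the full order of growth.

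**Theorem 2.** *Let $d\ge10$ and $\tau\ge1$.*

*(a) With $m=\lfloor(d-2)/4\rfloor$, some planar graph on $[d]$ of treewidth two has a good direction with $|B_\delta|\ge m^2(m-1)2^{d-8}$.*

*(b) $\nu(d,\tau)\ge\big(1-150/\min\{\tau,\sqrt d\}\big)\,\frac32N_d$.*

*(c) If $d\ge12(\tau+1)$, then $\nu(d,\tau)\le(1-2^{-\tau-3})\,\frac32N_d$.*

*Consequently, $\nu(d,\tau)=\Theta(d^32^d)$ uniformly in $\tau\ge2$, and $\nu(d,\tau_d)/\nu(d)\to1$ if and only if $\tau_d\to\infty$.*

The examples behind these two theorems use nearly singular matrices. For the opposite regime, let $0<\rho<1$, and let $\nu_\rho(d)$ be the maximum number of $\varepsilon\in B_\delta$ with $\|\varepsilon\Delta\|\le\rho$, again over all graphs and good directions.

**Theorem 3.** *For every $d\ge3$ and every $\rho\in(0,1)$, we have $\nu_\rho(d)\ge N_d$. Moreover, there is $\rho_d>0$ such that*
$$\nu_\rho(d)=N_d\qquad\text{for all }0<\rho\le\rho_d .$$

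Each lower bound in Theorems 1–3 is proved for a set of directions of positive Lebesgue measure. No choice of the full-measure set of directions in [AAZ19, Theorem 2] can therefore avoid them.

These are worst-case results, and they do not describe a typical direction. We do not determine the second-order term of $\nu(d)$ or the exact dependence on $\tau$. The radius $\rho_d$ is obtained by compactness and is not explicit.

## 3 Construction of rays with many imperfect scales

### 3.1 From sign changes to imperfect scales

A function *has $k$ sign changes* on an interval if it takes nonzero values of alternating signs at some $k+1$ increasing points. In our examples, different tests may initially vanish at the same scale. A perturbation separates their zeros, provided the tests are of the following kind.

**Definition 2.** A test $(ij,S)$, with $K=S\setminus\{i,j\}$, is *admissible* if either

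- (A1) $G$ is complete; or
- (A2) $i$ and $j$ are nonadjacent, they have at least two common neighbors in $K$, and $G[K]$ is connected.

**Lemma 1.** *Let $\delta^0\in\mathbb R^G$, with zero entries allowed, satisfy $I+\Delta^0\succ0$. Suppose that its functions $r_{ij,S}$, over a family of distinct admissible tests, have $k$ sign changes on $(0,1)$ in total. Then almost every $\delta$ in a neighborhood of $\delta^0$ is a good direction with $|B_\delta\cap(0,1)|\ge k$.*

The proof is in Section 5.1. We usually specify $\delta^0$ through the positive definite matrix $\Gamma=I+\Delta^0$. For $\varepsilon=1/(1+z)$,
$$I+\varepsilon\Delta^0=\varepsilon(\Gamma+zI).$$
It is thus enough to count the sign changes of $[(\Gamma_S+zI)^{-1}]_{ij}$ on $z\in(0,\infty)$.

### 3.2 Coordinates that change sign together

The plan is to split the nodes into two halves and give each pair across the split nearly as many zeros as its degree permits. The basic piece is a small block that oscillates whichever of its nodes are retained. Its construction is in Section 5.2.

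**Lemma 2.** *Let $L\ge3$. For $\eta\in(0,1)$ there are an $L\times L$ matrix $C^\eta\succ0$ with unit diagonal and vectors $\alpha^\eta,\beta^\eta\in\mathbb R^L$ such that:*

*(a) $(C^\eta,\alpha^\eta,\beta^\eta)\to(\mathbf 1\mathbf 1^\top,\mathbf 1,0)$ as $\eta\to0$;*

*(b) $(\alpha^\eta)^\top(C^\eta)^{-1}\alpha^\eta\le2L$;*

*(c) $(C^\eta_T)^{-1}\alpha^\eta_T$ has no zero coordinate, for every nonempty $T\subset[L]$;*

*(d) for every $T\subset[L]$ and $1\le k<|T|$,*
$$\lim_{\eta\to0}\ (\alpha^\eta_T)^\top\big(C^\eta_T+\eta^{2k+1}I\big)^{-1}\beta^\eta_T=(-1)^k .$$

We attach many such blocks to a set of hub nodes. The blocks oscillate on different ranges of $z$, and the hubs pass each oscillation on to all the other blocks.

**Proposition 1.** *Let $L\ge3$ and $m\ge1$, and let $Y$ be the disjoint union of sets $H,Q_1,\dots,Q_m$ of size $L$. There are a matrix $\Gamma\succ0$ on $Y$, with unit diagonal and with zeros between different blocks $Q_p$, and a vector $v\in\mathbb R^Y$ with the following property. For every $T\subset Y$ that meets $H$ and every $i\in T\setminus H$, the function*
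$$\varphi_{T,i}(z)=\big[(\Gamma_T+zI)^{-1}v_T\big]_i$$
*is not identically zero and has at least $|T\setminus H|-2m-L$ sign changes on $(0,\infty)$.*

Two copies of this system fit into the following chordal graph. Put $m=\lfloor(d-3L)/(2L)\rfloor$. The graph $G_{d,L}$ has $3L$ *hubs*, each adjacent to every other node. Among the remaining nodes it has $2m$ disjoint cliques of size $L$, and no further edges. Its treewidth is at most $4L-1$.

**Theorem 4.** *If $30\le L\le\sqrt d$, then $G_{d,L}$ has a set of good directions of positive measure on which*
$$|B_\delta|\ge\Big(1-\frac{30}{L}\Big)d^3\,2^{d-5}.$$

## 4 Proofs of main results

We first prove Theorems 1–3, taking Theorem 4 as given. Proposition 1 and Theorem 4 are proved in Section 4.4.

### 4.1 Proof of Theorem 1

The lower bound follows from Theorem 4 with $L=\lfloor\sqrt d\rfloor$, since $d^32^{d-5}\ge\frac32N_d$; it is vacuous when $\sqrt d\le150$. The upper bound rests on the following lemma.

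**Lemma 3.** *Let $M$ be a real symmetric $n\times n$ matrix such that no off-diagonal entry of $(I+\varepsilon M)^{-1}$ vanishes identically. Let $Z_{ij}$ be the number of $\varepsilon>0$ with $I+\varepsilon M\succ0$ at which the $(i,j)$ entry is zero. Then $\sum_{i<j}Z_{ij}\le\frac32\binom n3$.*

*Proof.* Take orthonormal eigenvectors $u_1,\dots,u_n$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Choose $s_{ik}\in\{\pm1\}$ with $s_{ik}u_k(i)\ge0$. Let $V_{ij}$ be the number of sign changes in the sequence $(s_{ik}s_{jk})_{k=1}^n$.

**Step 1.** We show that $Z_{ij}\le V_{ij}-1$. With $z=1/\varepsilon$, the $(i,j)$ entry equals $zg(z)$, where
$$g(z)=\sum_{k=1}^n\frac{u_k(i)u_k(j)}{z+\lambda_k}=\sum_{l=1}^t\frac{b_l}{z+\mu_l}.$$
In the second sum we have merged equal eigenvalues and dropped zero terms, so that $\mu_1<\dots<\mu_t$ and all $b_l\neq0$. Let $w$ be the number of sign changes of $(b_l)$. Each $b_l$ has a summand of its own sign, so $w\le V_{ij}$.

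By orthogonality, $\sum_lb_l=0$. The numerator of $g$ therefore has degree at most $t-2$. Whenever $b_lb_{l+1}>0$, there is a zero of $g$ between the two corresponding poles. This accounts for $t-1-w$ zeros. The values of $z$ with $zI+M\succ0$ lie to the right of all the poles, so
$$Z_{ij}\le(t-2)-(t-1-w)=w-1.$$

**Step 2.** For $k<n$, let $p_k$ be the number of $i$ with $s_{ik}\neq s_{i,k+1}$. Exactly $p_k(n-p_k)\le n^2/4$ pairs change sign between positions $k$ and $k+1$. Hence
$$\sum_{i<j}Z_{ij}\le(n-1)\frac{n^2}4-\binom n2=\frac{n(n-1)(n-2)}4 .\qquad\square$$

Now let $\delta$ be good. By (1), no connected test vanishes identically. For each $S$, apply Lemma 3 to the submatrix of $\Delta$ on each component of $G[S]$. This gives
$$|B_\delta|\le\tfrac32\,\#\{(S,W):\ W\subset S,\ |W|=3,\ W\text{ lies in one component of }G[S]\}.\tag{3}$$
Without the last condition there are $N_d$ such pairs. This proves Theorem 1. $\square$

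### 4.2 Proof of Theorem 2

**Part (a).** Take an edge $ab$ and $m$ internally disjoint paths $a-u_q-v_q-b$, for $q\in[m]$. Join every remaining node to $a$ and $b$ only. This graph is planar and has treewidth two. Among the remaining nodes, choose disjoint sets $P,P'$ of size $m$.

Let $\Gamma$ be symmetric with unit diagonal, with entries
$$\Gamma_{u_qv_q}=\eta^{2q}-1,\qquad\Gamma_{au_q}=s(-\eta)^q,\qquad\Gamma_{v_qb}=\Gamma_{ai}=\Gamma_{bj}=s\quad(i\in P,\ j\in P'),$$
and with zeros elsewhere. For each $\eta\in(0,1)$, it is positive definite when $s>0$ is small.

Let $S$ contain $a$, $b$, some $i\in P$ and some $j\in P'$. The test $(ij,S)$ satisfies (A2). Put $R=(\Gamma_S+zI)^{-1}$. Rows $i$ and $j$ of the identity $(\Gamma_S+zI)R=I$ give $R_{ij}=s^2R_{ab}/(1+z)^2$. Taking the Schur complement onto $\{a,b\}$ shows that $R_{ab}$ has the sign of
$$\sum_{q:\ u_q,v_q\in S}\frac{(-\eta)^q(1-\eta^{2q})}{(z+\eta^{2q})(z+2-\eta^{2q})}.$$
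At $z=\eta^{2p}$, the term with index $q$ has exact order $\eta^{-p+|q-p|}$ as $\eta\to0$. For small $\eta$, the sum therefore has sign $(-1)^p$ whenever $u_p,v_p\in S$.

Each $p<m$ with $u_p,v_p,u_{p+1},v_{p+1}\in S$ thus contributes a sign change. There are $m^2(m-1)$ choices of $(i,j,p)$, and for each of them $2^{d-8}$ sets $S$ contain the eight required nodes. Lemma 1 gives the claim.

**Part (b).** We may assume $\min\{\tau,\sqrt d\}\ge150$. Apply Theorem 4 with $L=\min\{\lfloor(\tau+1)/4\rfloor,\lfloor\sqrt d\rfloor\}$, which is at least $\min\{\tau,\sqrt d\}/5$.

**Part (c).** A graph of treewidth at most $\tau$ has a set $F$ of at most $\tau+1$ nodes whose deletion leaves components of size at most $d/2$ [RS86]. Draw one of the $N_d$ pairs $(S,W)$ uniformly: choose three distinct nodes in order, and add each other node to $S$ independently with probability $1/2$.

The triple meets $F$ with probability at most $3(\tau+1)/d\le1/4$. Its first two nodes lie in one component of $G-F$ with probability at most $1/2$. So with probability at least $\frac14\cdot2^{-\tau-1}$, neither event occurs and $S$ avoids $F$. Such pairs are not counted in (3). $\square$

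### 4.3 Proof of Theorem 3

Near the identity, a second constraint reduces the allowance from $3/2$ zeros per triple of nodes to one.

**Lemma 4.** *For each $n$ there is $\rho>0$ with the following property. If $M$ is a real symmetric $n\times n$ matrix with $\|M\|\le\rho$, then the entries $[(I+\varepsilon M)^{-1}]_{ij}$, $i<j$, that do not vanish identically have at most $\binom n3$ zeros in $(0,1]$ in total.*

*Proof.* Suppose that there is a sequence of counterexamples $M\to0$. For $i\neq j$, put
$$\mu_{ij}=\max_{k\ge0}|(M^k)_{ij}|\le\|M\|.$$
Say that $u\notin\{i,j\}$ is *between* $i$ and $j$ if $\mu_{ij}<\min\{\mu_{iu},\mu_{uj}\}$, and let $b_{ij}$ be the number of such $u$. In any triple, at most one node is between the other two. Hence $\sum_{i<j}b_{ij}\le\binom n3$.

Pass to a subsequence along which the betweenness relation and the set of pairs with $\mu_{ij}=0$ are constant. The latter pairs are those whose entries vanish identically. It suffices to show that, along a further subsequence, each of the other entries eventually has at most $b_{ij}$ zeros in $(0,1]$. Fix such a pair.

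**Step 1.** The nonleading coefficients of the characteristic polynomial of $M$ have absolute sum at most $\theta=(1+\|M\|)^n-1$, which tends to zero. By the Cayley–Hamilton theorem and induction,
$$|(M^k)_{ij}|\le\theta^{\lfloor k/n\rfloor}\mu_{ij}.$$
Along a subsequence, $(M^k)_{ij}/\mu_{ij}\to c_k$ for all $k$, where $\max_k|c_k|=1$ and $c_k=0$ for $k\ge n$. The same bound shows that
$$\mu_{ij}^{-1}[(I+\varepsilon M)^{-1}]_{ij}\ \longrightarrow\ \sum_kc_k(-\varepsilon)^k$$
uniformly on the complex disc $|\varepsilon|\le2$. Let $\ell$ be the degree of this nonzero polynomial. By Hurwitz's theorem, the entry eventually has at most $\ell$ zeros in the closed unit disc. One of them is $0$, so at most $\ell-1$ lie in $(0,1]$.

**Step 2.** Consider the matrix indexed by $0\le k,l\le\ell$ with entries
$$\frac{(M^{k+l})_{ij}}{\mu_{ij}}=\sum_{u=1}^n\frac{(M^k)_{iu}\,(M^l)_{uj}}{\mu_{ij}}.$$
It converges to the Hankel matrix $(c_{k+l})$. This limit is nonsingular, because it has $c_\ell\neq0$ on the antidiagonal and zeros below it.

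Each $u$ contributes a matrix of rank at most one. If $u\notin\{i,j\}$ is not between $i$ and $j$, the entries of that matrix are bounded by $\mu_{iu}\mu_{uj}/\mu_{ij}\le\|M\|\to0$. The sum of the other $b_{ij}+2$ matrices is therefore eventually nonsingular. Thus $\ell+1\le b_{ij}+2$, and Step 1 gives the required bound. $\square$

For the upper bound in Theorem 3, apply Lemma 4 to $M=\rho\Delta_S/\|\Delta\|$ for every $S$, and sum using (1) and the definition of $N_d$.

For the lower bound, take the complete graph with
$$\delta^0_{uv}=\eta^{(2^u-2^v)^2},\qquad\eta>0\text{ small}.$$
Fix a test with $i<j$, and list $S\cap[i,j]$ as $i=t_0<\dots<t_\ell=j$. Give a step $u\to v$ the cost $(2^u-2^v)^2$. For $s>0$, the Neumann series reads
$$r_{ij,S}(\eta^s)=\sum_{\Pi}(-1)^{|\Pi|}\,\eta^{\operatorname{cost}(\Pi)+s|\Pi|},\tag{4}$$
where $\Pi$ runs over the walks from $i$ to $j$ in $G[S]$ and $|\Pi|$ is the number of steps. We look for the smallest exponent.

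A minimizing walk is increasing. Indeed, given any walk, list its successive record values below $j$ and append $j$. Each step of the resulting increasing path is spanned by a different step of the walk, so the cost does not go up. The number of steps goes down unless the walk was already increasing.

Among increasing paths with $k$ steps, the unique cheapest one is
$$\Pi_k=(i,t_{\ell-k+1},\dots,t_\ell).$$
To see this, let $u<t<v$ be consecutive nodes of a path. The function $(x-2^u)^2+(2^v-x)^2$ is strictly decreasing for $x\le2^{v-1}$. So the cost drops if $t$ can be replaced by a larger element of $S$ below $v$.

For $1\le k<\ell$, the savings
$$g_k=\operatorname{cost}(\Pi_k)-\operatorname{cost}(\Pi_{k+1})=2\,(2^{t_{\ell-k}}-2^i)(2^{t_{\ell-k+1}}-2^{t_{\ell-k}})$$
are positive and strictly decreasing in $k$, because both factors are. Put $g_0=\infty$ and $g_\ell=0$, and choose $s_k\in(g_k,g_{k-1})$ for $1\le k\le\ell$. At $s=s_k$, the exponent in (4) is minimized only by $\Pi_k$. There are at most $d^h$ walks with $h$ steps, each with exponent at least $h$, so this single term dominates as $\eta\to0$. Hence $r_{ij,S}(\eta^{s_k})$ has sign $(-1)^k$.

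For small $\eta$, every test therefore has $\ell-1=|S\cap(i,j)|$ sign changes on $(0,1)$. The sum over all tests is $\sum_S\binom{|S|}3=N_d$. Also $\|\Delta^0\|\le d\eta<\rho$ for small $\eta$. Lemma 1 completes the proof. $\square$

### 4.4 Proof of Theorem 4

*Proof of Proposition 1.* Each block $Q_p$ will carry data $(C_p,\alpha_p,\beta_p)$. We call the block *inactive* if its data are $(\mathbf 1\mathbf 1^\top,\mathbf 1,0)$. We call it *active* if they are $(C^\eta,\alpha^\eta,\gamma\beta^\eta)$ for some $\eta\in(0,1)$ and $\gamma>0$, in the notation of Lemma 2. With $s=1/(2L\sqrt m)$, set
$$\Gamma_H=I,\qquad\Gamma_{Q_p}=C_p,\qquad\Gamma_{Q_p,H}=s\,\alpha_p\mathbf 1^\top,\qquad v_H=0,\qquad v_{Q_p}=\beta_p,$$
and put zeros between different blocks.

If all blocks are active, Lemma 2(b) shows that the Schur complement onto $H$ is at least $I-2Lms^2\mathbf 1\mathbf 1^\top\succeq\frac12I$. Thus $\Gamma\succ0$. By Lemma 2(a), we still have $\Gamma\succeq0$ when some blocks are inactive.

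**Step 1: a formula for $\varphi_{T,i}$.** Fix $T$ with $h=|T\cap H|\ge1$, and put $T_p=T\cap Q_p$. Restrict the data of block $p$ to $T_p$, and define
$$y_p=(C_p+zI)^{-1}\alpha_p,\qquad w_p=(C_p+zI)^{-1}\beta_p,\qquad x_p=\alpha_p^\top w_p,\qquad e_p=\alpha_p^\top y_p .$$
If $T_p$ is empty, take $x_p=e_p=0$. Restricting to $T_p$ and adding $zI$ can only decrease the quadratic form in Lemma 2(b), so $0\le e_p\le2L$ for active blocks. For inactive blocks, $0\le e_p\le1$.

Let $\varphi=(\Gamma_T+zI)^{-1}v_T$, and let $\sigma$ be the sum of its coordinates in $H$. The linear system for $\varphi$ gives
$$\varphi_{T_p}=w_p-s\sigma y_p,\qquad\frac{1+z}{h}\,\sigma+s\sum_p\alpha_p^\top\varphi_{T_p}=0 .$$
Eliminating $\sigma$, we obtain for $i\in T_p$
$$\varphi_{T,i}=w_{p,i}+\omega\,y_{p,i}\sum_{q=1}^mx_q,\qquad\omega=\frac{s^2}{(1+z)/h-s^2\sum_qe_q}.\tag{5}$$
The denominator is positive, since $s^2\sum_qe_q\le1/(2L)$. For $z\le1$ it is at most $2$, so $\omega\ge s^2/2$.

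**Step 2: activating the blocks.** Start with all blocks inactive, and activate them in the order $q=1,\dots,m$. At each stage we record the nonzero signs of finitely many values $\varphi_{T,i}(z)$ with $z>0$.

Consider stage $q$. For $p\neq q$, the functions $y_p,w_p,x_p$ do not depend on block $q$. They have finite limits as $z\to0$, and the limit of $y_p$ has no zero coordinate. For an active block, this follows from $C_p\succ0$ and Lemma 2(c). For an inactive block, $y_p=\mathbf 1/(|T_p|+z)$ and $w_p=0$.

Hence there are $\Lambda>0$ and $z_*\in(0,1)$ such that, on $(0,z_*)$ and for all $T$, $p\neq q$ and $i\in T_p$,
$$|w_{p,i}|\le\Lambda,\qquad\Big|\sum_{p'\neq q}x_{p'}\Big|\le\Lambda,\qquad|y_{p,i}|\ge\frac1\Lambda .$$
In particular, $y_{p,i}$ has constant sign on this interval. Take $z_*$ below all the points recorded so far, and fix $\gamma$ so large that
$$\frac{s^2}{2\Lambda}\Big(\frac\gamma2-\Lambda\Big)>\Lambda .$$

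Now give block $q$ the data $(C^\eta,\alpha^\eta,\gamma\beta^\eta)$. As $\eta\to0$, these tend to the inactive data, so all recorded signs persist for small $\eta$. By Lemma 2(d), we can also arrange that $\eta^3<z_*$ and
$$(-1)^kx_q(\eta^{2k+1})\ge\gamma/2\qquad\text{for all }T\text{ and }1\le k<|T_q|.$$
For $i\in T_p$ with $p\neq q$, formula (5) then shows that $\varphi_{T,i}(\eta^{2k+1})$ has the sign of $(-1)^ky_{p,i}$. Record these signs. They give at least $|T_q|-2$ new sign changes.

After stage $m$, the matrix $\Gamma$ is positive definite. For $i\in T_p$, the number of sign changes of $\varphi_{T,i}$ is at least
$$\sum_{q\neq p}(|T_q|-2)\ge|T\setminus H|-L-2m .$$
Finally, perturb $v$ so that it has no zero coordinate, keeping the recorded signs. Since $z\varphi_{T,i}(z)\to v_i$ as $z\to\infty$, no $\varphi_{T,i}$ vanishes identically. $\square$

*Proof of Theorem 4.* Take $Y,H,\Gamma,v$ from Proposition 1, with $m=\lfloor(d-3L)/(2L)\rfloor$.

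**Step 1: a second copy with different zeros.** On a copy $Y'$ of $Y$, with hub set $H'$, use the same vector $v$ and the matrix $\Gamma'=\kappa\Gamma+(1-\kappa)I$, where $0<\kappa<1$. The corresponding functions are
$$\psi_{T,j}(z)=\kappa^{-1}\varphi_{T,j}\big((z+1-\kappa)/\kappa\big).$$
Let $F$ be the finite set of all positive zeros of all the $\varphi_{T,i}$. For $\kappa$ close enough to $1$, the set $\kappa(1+F)-1$ lies in $(0,\infty)$ and is disjoint from $F$. Every positive zero of odd order of either factor of a product $\varphi_{T,i}\psi_{T',j}$ is then a zero of odd order of the product. So the lower bounds of Proposition 1 for the two factors add.

**Step 2: joining the copies.** Add a third hub set $H_0$ of size $L$, and enough extra nodes to reach $d$. Let $\widehat\Gamma$ equal $\Gamma$ on $Y$, $\Gamma'$ on $Y'$, and the identity on the other nodes. Couple each node of $H_0$ to both $Y$ and $Y'$ by the vector $tv$, and set all remaining entries to zero. For small $t>0$, the matrix $\widehat\Gamma$ is positive definite. It is supported on $G_{d,L}$, with hubs $H\cup H'\cup H_0$.

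Let $S$ meet all three hub sets. Let $i\in S\cap Y$ and $j\in S\cap Y'$ be nodes that are not hubs. The test $(ij,S)$ satisfies (A2). Let $\Omega(z)\succ0$ be the Schur complement of $\widehat\Gamma_S+zI$ onto $S\cap H_0$. Block inversion gives
$$\big[(\widehat\Gamma_S+zI)^{-1}\big]_{ij}=t^2\,\big(\mathbf 1^\top\Omega(z)^{-1}\mathbf 1\big)\,\varphi_{S\cap Y,i}(z)\,\psi_{S\cap Y',j}(z).$$
Write $n=|S\cap(Y\setminus H)|$ and $n'=|S\cap(Y'\setminus H')|$. By Step 1, these tests have at least $nn'(n+n'-4m-2L)$ sign changes in total.

**Step 3: summing over $S$.** For a uniformly random $S$, the counts $n,n'$ are independent binomials with mean $mL/2$. They are also independent of the hubs in $S$. Since $\mathbb En^2\ge(\mathbb En)^2$, the total number of sign changes is at least
$$2^d\,(1-2^{-L})^3\,\frac{(mL)^3}{4}\Big(1-\frac4L-\frac2m\Big).$$
From $30\le L\le\sqrt d$ we get $mL\ge\frac d2(1-5/L)$ and $m\ge L/4$. The last display is therefore at least
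$$d^32^{d-5}\Big(1-\frac3L\Big)\Big(1-\frac{15}L\Big)\Big(1-\frac{12}L\Big)\ \ge\ \Big(1-\frac{30}L\Big)d^32^{d-5}.$$
Lemma 1 turns these sign changes into distinct imperfect scales. $\square$

## 5 Proofs of auxiliary results

### 5.1 Proof of Lemma 1

For $a\in\mathbb R^G$, let $A$ be the symmetric matrix with unit diagonal, entries $a$ on the edges and zeros elsewhere. Let $\mathcal P=\{a:A\succ0\}$. For a test $(ij,S)$ with $K=S\setminus\{i,j\}$, put
$$\mathcal Z=\{a\in\mathcal P:\ (A_S^{-1})_{ij}=0\}.$$
By the Schur complement formula, $\mathcal Z$ is the zero set in $\mathcal P$ of the polynomial
$$p=A_{ij}\det A_K-A_{i,K}\operatorname{adj}(A_K)A_{K,j}.$$

**Step 1.** For an admissible test, $\mathcal Z$ is the zero set in $\mathcal P$ of a single irreducible real polynomial $f$.

Under (A1), $p$ has degree one in $a_{ij}$, so exactly one irreducible factor $f$ involves $a_{ij}$. The other factors divide $\det A_K$, which is positive on $\mathcal P$.

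Under (A2), $p$ is bilinear in the edge variables at $i$ and the edge variables at $j$. Its factors are homogeneous in each of these two groups. If the groups occurred in different factors, the bilinear form would have rank at most one for every $A_K$. But at $A_K=I$ its rank is the number of common neighbors in $K$, which is at least two. So one irreducible factor $f$ contains both groups. The other factors divide the coefficient of $a_{ic}a_{cj}$ for a common neighbor $c$. This coefficient is $-\det A_{K\setminus\{c\}}$, which does not vanish on $\mathcal P$.

**Step 2.** The set $\mathcal Z$ determines the admissible test.

To *erase* a node is to set all the edge weights at that node to zero. This operation preserves $\mathcal P$. Erasing $i$ or $j$ always gives a point of $\mathcal Z$. For any other node $u$, there is an $i$–$j$ path in $G[S]$ of length at most two that avoids $u$. Small nonzero weights on this path alone give a point outside $\mathcal Z$ that is unchanged by erasing $u$. Hence $\mathcal Z$ determines $\{i,j\}$.

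We claim that $S$ is the set of nodes whose erasure can change membership in $\mathcal Z$. Erasing a node outside $S$ cannot do so. If $u$ lies on an $i$–$j$ path in $G[S]$ of length at most two, support $a$ on that path. Then $a\notin\mathcal Z$, and erasing $u$ moves it into $\mathcal Z$. This settles (A1).

Under (A2), fix common neighbors $c,c'\in K$, and let $u\in K\setminus\{c,c'\}$. Take a shortest path in $G[K]$ from $u$ to $\{c,c'\}$, ending at $c$, say. Support $a$ on this path and on the four-cycle $i,c,j,c'$. Membership in $\mathcal Z$ then reads
$$a_{ic}a_{cj}\,(A_K^{-1})_{cc}+a_{ic'}a_{c'j}=0,$$
and we choose small nonzero weights satisfying this equation. Erasing $u$ lowers $(A_K^{-1})_{cc}$ by $(A_K^{-1})_{cu}^2/(A_K^{-1})_{uu}$. This amount is nonzero, since the cofactor giving $(A_K^{-1})_{cu}$ is, up to sign, the product of the weights along the path. So the point leaves $\mathcal Z$, which proves the claim.

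**Step 3.** By Steps 1 and 2, distinct admissible tests have nonproportional irreducible polynomials $f,f'$. The real algebraic set $\{f=f'=0\}$ has dimension at most $|G|-2$. The cone over it has dimension at most $|G|-1$, and hence has measure zero. So for almost every $\delta$, no two admissible tests vanish at the same $\varepsilon>0$ in the positive definite range. Almost every $\delta$ is also a good direction.

For $\delta$ near $\delta^0$, we still have $I+\Delta\succ0$, and the finitely many signs that witness the sign changes persist. The intermediate value theorem gives $k$ zeros in $(0,1)$, and these are distinct for almost every such $\delta$. Admissible tests are connected, so the zeros lie in $B_\delta$ by (1). $\square$

### 5.2 Proof of Lemma 2

Let $V=(x^l)$ be the Vandermonde matrix with rows $x\in[L]$ and columns $l=0,\dots,L-1$. Put
$$U=DV\operatorname{diag}(1,\eta,\dots,\eta^{L-1}),$$
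where the positive diagonal matrix $D$ gives each row of $U$ unit length. Then $D\to I$ as $\eta\to0$. Let $b=(b_0,b_1,\dots)=(0,-1,2,-2,2,\dots)$, so that $b_0+\dots+b_k=(-1)^k$ for $k\ge1$. Define
$$C^\eta=UU^\top,\qquad\alpha^\eta=U\mathbf 1,\qquad\beta^\eta=Ub .$$
The first column of $U$ tends to $\mathbf 1$ and the others tend to zero, which gives (a). Since $U$ is invertible, $C^\eta\succ0$ and the quadratic form in (b) equals $L$.

For (d), let $U_T$ and $V_T$ consist of the rows indexed by $T$, and put $z=\eta^{2k+1}$. Then
$$(\alpha^\eta_T)^\top(C^\eta_T+zI)^{-1}\beta^\eta_T=\mathbf 1^\top(I-R)\,b,\qquad R=\big(I+z^{-1}U_T^\top U_T\big)^{-1}=(I+EWE)^{-1},$$
where $E=\operatorname{diag}(\eta^{\,l-k-1/2})$ and $W\to V_T^\top V_T$.

Split the column indices into $l\le k$ and $l>k$, and write $E=\operatorname{diag}(E_1,E_2)$. Then $E_1^{-1}\to0$ and $E_2\to0$. The block $W_{11}$ has a positive definite limit, because $|T|\ge k+1$. From
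$$(I+E_2W_{22}E_2)^{-1}\preceq R_{22}\preceq I$$
we get $R_{22}\to I$. Also $R_{11}=(I+E_1\widetilde WE_1)^{-1}$, where
$$\widetilde W=W_{11}-W_{12}E_2(I+E_2W_{22}E_2)^{-1}E_2W_{21}$$
has the same positive definite limit as $W_{11}$. Hence $R_{11}\to0$, and then $R_{12}\to0$ because $0\preceq R\preceq I$. It follows that
$$\mathbf 1^\top(I-R)\,b\ \to\ b_0+\dots+b_k=(-1)^k .$$

For each $\eta$, the vectors $\alpha$ that violate (c) form a finite union of hyperplanes. Move $\alpha^\eta$ off these hyperplanes by so little that each quantity in (a), (b) and (d) changes by at most $\eta$. All four properties then hold. $\square$

## References

[AAZ19] A. A. Amini, B. Aragam and Q. Zhou. On perfectness in Gaussian graphical models. arXiv:1909.01978, 2019.

[BGM00] A. Becker, D. Geiger and C. Meek. Perfect tree-like Markovian distributions. *Proc. UAI*, 2000.

[Boe20] T. Boege. Gaussoids are two-antecedental approximations of Gaussian conditional independence structures. arXiv:2010.11914, 2020.

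[BU21] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[DHHM24] M. Drton, L. Henckel, B. Hollering and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.

[KO81] R. M. Karp and J. B. Orlin. Parametric shortest path algorithms with an application to cyclic staffing. *Discrete Appl. Math.* 3, 1981.

[LM07] R. Lněnička and F. Matúš. On Gaussian conditional independence structures. *Kybernetika* 43, 2007.

[LPM01] M. Levitz, M. D. Perlman and D. Madigan. Separation and completeness properties for AMP chain graph Markov models. *Ann. Statist.* 29, 2001.

[LUSB14] S. Lin, C. Uhler, B. Sturmfels and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Found. Comput. Math.* 14, 2014.

[Mee95] C. Meek. Strong completeness and faithfulness in Bayesian networks. *Proc. UAI*, 1995.

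[MY12] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *Proc. ICML*, 2012.

[Peñ11] J. M. Peña. Faithfulness in chain graphs: the Gaussian case. *Proc. AISTATS*, 2011.

[PS76] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[RS86] N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms* 7, 1986.

[URBY13] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 2013.
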